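# Path-complete positivity is undecidable in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switching system is path-complete positive if its matrices map finitely many cones into one another along the transitions of some automaton that generates all admissible switching signals. We prove that no algorithm decides this property, or its strict version, even for planar systems under arbitrary switching. The systems we construct have a fixed number of rational matrices of determinant one and no common invariant line, and only one matrix depends on the input. The same construction shows that uniform hyperbolicity of finite subsets of $SL_2(\mathbb Q)$ is undecidable. Under constrained switching, with the constraint as input, two explicit matrices suffice. As an application, we show that it is undecidable whether zero lies in the almost sure spectrum of a one-dimensional Anderson model with finitely many rational values and a rational background potential of period six.

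## 1. Introduction

A linear system that contracts a cone loses the memory of its initial direction. For switching systems, a single cone is often too rigid a certificate of this behavior. Forni, Jungers and Sepulchre (2017) therefore proposed to attach one cone to each state of an automaton, and called the resulting property *path-complete positivity*. They gave an algorithm that searches for a common cone with a prescribed contraction ratio. The first problem they left open was to decide path-complete positivity itself.

Related problems are known to be undecidable in higher dimension. Examples are the boundedness of matrix products (Blondel and Tsitsiklis, 2000) and the existence of a common invariant cone (Protasov, 2010). These results concern non-strict conditions, and Forni et al. associate the second with the presence of a common invariant subspace.

In the plane the evidence points the other way. Common invariant cones are understood (Rodman et al., 2010). Strict path-complete positivity is a robust property with finite certificates, and quadratic cones can be found by semidefinite programming once the automaton and the rates are chosen (Berger et al., 2018). The property is also closely related to uniform hyperbolicity, whose geometry was studied by Avila, Bochi and Yoccoz (2010) and, in any dimension, by Bochi and Gourmelon (2009). Avila et al. describe all uniformly hyperbolic pairs in $SL_2(\mathbb R)$. For any number of matrices, they prove that each connected component of the hyperbolic locus is semialgebraic.

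The present paper shows that the planar problem is nevertheless undecidable. We construct fixed matrices $A_1,\dots,A_{N-1}$ and a computable sequence $G_k$, all in $SL_2(\mathbb Z[1/2])$, with the following property under arbitrary switching.

- If a fixed universal machine halts on input $k$, the system $\{A_1,\dots,A_{N-1},G_k\}$ is uniformly hyperbolic and strictly path-complete positive.
- Otherwise it is not uniformly hyperbolic, and it is not path-complete positive even in the non-strict sense.

Dimension two is the smallest in which this can happen. We make no attempt to minimize $N$.

Working with $2\times2$ matrices of determinant one has a consequence outside control, because these are the transfer matrices of one-dimensional Schrödinger operators. Damanik, Fillman and Gohlke (2022) consider the sum of a periodic potential and an i.i.d. potential. They describe the almost sure spectrum for period two, and ask whether one can decide in finite time if a given energy belongs to it in general. We show that one cannot, already for period six and finitely supported rational distributions.

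The closest earlier work is the proof by Quartz, Shevchenko, De Sterck and Liu (2026) that mortality is undecidable for $2\times2$ integer matrices. Three devices used below also appear there: counters are gaps between digits, loops scan these gaps, and control states are encoded by changes of coordinates. In that proof errors are detected $p$-adically and the input is a singular matrix. Positivity requires a different mechanism, since we must control the real norm of *every* product, with constants chosen before the running time of the machine is known. Our computation takes place in a cancellation at the middle of a product, between matrices multiplied on the left and matrices multiplied on the right. An endless computation gives an aperiodic analogue of the heteroclinic connections studied by Avila et al.

Section 2 relates positivity to hyperbolicity. Section 3 simulates a counter machine by cancellation, and Section 4 analyzes arbitrary products of the resulting matrices. Section 5 contains the undecidability theorems and Section 6 the spectral application.

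## 2. Positivity versus hyperbolicity

A *cone* is always closed, convex, pointed and solid. A planar cone is thus spanned by two independent vectors. We identify the projective line $\mathbb P^1$ with $\mathbb R\cup\{\infty\}$ through $x\mapsto x_1/x_2$, so that matrices act as Möbius maps and cones project to closed arcs. Norms are Euclidean.

The *language* of a finite automaton $(Q,\Sigma,\delta)$ is the set of words read along its finite paths. A *constrained switching system* $x^+=A_\sigma x$ consists of matrices $(A_\sigma)_{\sigma\in\Sigma}$ and such a language. *Arbitrary switching* means that the language is $\Sigma^*$. An automaton is *path-complete* for the system if its language contains that of the system.

**Definition 1** (Forni et al., 2017). The system is *path-complete positive* if there are a path-complete automaton and cones $(\mathcal K_q)_{q\in Q}$ such that
$$A_\sigma\mathcal K_i\subseteq\mathcal K_j\qquad\text{for every transition } i\xrightarrow{\sigma}j .$$
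It is *strictly* path-complete positive if they can be chosen with $A_\sigma(\mathcal K_i\setminus\{0\})\subseteq\operatorname{int}\mathcal K_j$. The *number of cones* is $|Q|$.

Requiring the two languages to be equal gives the same property, since one can take the product with the automaton of the constraint.

**Definition 2.** A finite set in $SL_2(\mathbb R)$ is *uniformly hyperbolic* if there are $C>0$ and $\lambda>1$ such that every product of $\ell$ of its elements has norm at least $C\lambda^\ell$.

**Theorem 1** (Avila et al., 2010, Proposition 2.1 and Theorem 2.2). *A finite set in $SL_2(\mathbb R)$ is uniformly hyperbolic if and only if there is a nonempty open set $\mathcal U\subset\mathbb P^1$ with $\overline{\mathcal U}\ne\mathbb P^1$, having finitely many components with disjoint closures, such that every matrix of the set maps $\overline{\mathcal U}$ into $\mathcal U$.*

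**Corollary 2.** *A uniformly hyperbolic set is strictly path-complete positive under arbitrary switching.*

*Proof.* The closure of each component of $\mathcal U$ is the projection of two opposite cones. Take all these cones as states. By connectedness, each matrix maps each cone, without its origin, into the interior of one of them. This gives a transition for every state and every letter, so the automaton is path-complete. $\square$

Only the size of the automaton can be an obstacle to an algorithm.

**Proposition 3.** *Given a rational planar system and an integer $\nu$, one can decide whether the system is path-complete positive, or strictly so, with at most $\nu$ cones.*

*Proof.* There are finitely many automata to consider, and path-completeness is an inclusion of regular languages. For each automaton, the existence of the spanning vectors of the cones is a first-order sentence over the reals. It is decidable by Tarski's theorem. $\square$

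## 3. Computation by cancellation

### 3.1 Counter machines

A *two-counter machine* has finitely many states and finitely many transitions, numbered $\tau=1,2,\dots$. A transition goes from a state $p$ to a state $p'$. It requires of each counter either that it is zero or that it is positive, and it adds to the counters an integer vector $(\Delta_1,\Delta_2)$ with $|\Delta_1|+|\Delta_2|\le1$. A counter required to be zero is not decremented. At most one transition applies in any situation, and the machine halts when none does.

Let $\mathsf H\subset\mathbb N$ be the halting set. By Minsky (1967, Chapter 14), there is a machine that halts from a state $p_0$ with counters $(2^k,0)$ if and only if $k\in\mathsf H$. It simulates a register machine by storing the registers as exponents of primes. We give the simulated machine an extra register that counts its steps. Then **for $k\notin\mathsf H$ the counters are unbounded along the computation**. This machine is fixed from now on.

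### 3.2 Moves

In this section $t$ is an indeterminate. Set
$$U(x)=\begin{bmatrix}1&x\\0&1\end{bmatrix},\quad L(x)=\begin{bmatrix}1&0\\-x&1\end{bmatrix},\quad T(x)=\begin{bmatrix}x&-1\\1&0\end{bmatrix},\quad D=\begin{bmatrix}t^{1/2}&0\\0&t^{-1/2}\end{bmatrix},$$
$$J=\begin{bmatrix}1&-2\\1/2&0\end{bmatrix},\qquad J'=\begin{bmatrix}0&1/2\\-2&1\end{bmatrix},\qquad \beta=\frac32 .$$
Note the sign in $L$. We use the identities
$$D^{-1}U(x)D=U(x/t),\qquad D^{-1}L(x)D=L(tx),\tag{1}$$
$$T(\tau)L(x)T(\tau)^{-1}=U(x),\tag{2}$$
$$J\,L(x)U(\beta)L(y)\,J'=U(4x)L(\beta)U(y/4).\tag{3}$$
The last one follows from $JL(x)=U(4x)J$, $L(y)J'=J'U(y/4)$ and $JU(\beta)J'=L(\beta)$.

Consider two finite directed graphs, called *left* and *right*, whose edges are labeled by constant matrices of determinant one. A *configuration* $(p,q,g)$ consists of a left vertex, a right vertex and a matrix $g\in SL_2(\mathbb Q[t])$. A *move* follows a left edge $p\to p'$ with label $M$ and a right edge $q\to q'$ with label $M'$, and leads to
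$$(p',\ q',\ D^{-1}M\,g\,M'D).$$
The move is *allowed* if the new matrix is again polynomial in $t$, that is, if the upper right entry of $Mg(0)M'$ vanishes. A *run* is a sequence of allowed moves.

Define the *digit* of the left edge as $a=M^{-1}(0)\in\mathbb P^1$ and that of the right edge as $b=M'(0)$. All our digits will be finite. When $g(0)=U(c)$,
$$\text{the move is allowed}\iff a=b+c.\tag{4}$$

**Example 1.** Let $g=L(t^m)U(t^n)$, and let both graphs consist of one loop labeled $I$. Each move transfers one unit from $n$ to $m$. Exactly $n$ moves are allowed, and they lead to $L(t^{m+n})U(1)$. The loop thus measures $n$, and the constant term $U(1)$ announces the end of the measurement. In this example $n$ is lost, since only $m+n$ remains. The construction below measures two exponents and restores both.

### 3.3 The two graphs

We describe paths by *scripts*. Each matrix in a script is the label of the next edge, $I^{[j]}$ stands for $j$ consecutive edges labeled $I$, and $*$ places a loop labeled $I$ at the current vertex. The interior vertices of a script belong to that script only.

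For each transition $\tau$, choose *delays* $d_1,d_2,d_3,d_4\in\{1,2\}$ with
$$d_3-d_2=\Delta_2,\qquad d_4-d_1=\Delta_1+\Delta_2.\tag{5}$$

The left graph contains the states of the machine. For each transition $\tau$ from $p$ to $p'$, it contains the following script from $p$ to $p'$:
$$T(\tau),\ I^{[d_1-1]},\ L(1),\ *,\ J,\ *,\ U(-4),\ I^{[d_4-1]}.$$

The right graph contains a vertex $o$ with a loop labeled $I$. For each $\tau$, it contains the following script from $o$ to $o$:
$$T(\tau)^{-1},\ \mathsf{test}_1,\ U(-1),\ I^{[d_2-1]},\ L(1),\ \mathsf{test}_2,\ J',\ *,\ U(-\tfrac14),\ I^{[d_3-1]},\ L(1).$$
The part $\mathsf{test}_i$ depends on what $\tau$ requires of counter $i$:

| | zero | positive |
|---|---|---|
| $\mathsf{test}_1$ | $I^{[3]}$ | $I^{[4]},\ *$ |
| $\mathsf{test}_2$ | $I^{[3-d_2]}$ | $I^{[4-d_2]},\ *$ |

The labels $I$ and $L(1)$ have digit $0$ on both sides. The left labels $T(\tau),J,U(-4)$ have digits $1/\tau,\,2,\,4$. The right labels $T(\tau)^{-1},U(-1),J',U(-\frac14)$ have digits $1/\tau,\,-1,\,\frac12,\,-\frac14$. In particular, edges leaving the same vertex have distinct digits.

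For $n,m\ge4$, the state $p$ with counters $(n-4,m-4)$ is encoded by the configuration
$$\mathcal C(p,n,m)=\big(p,\ o,\ L(t^n+\beta t^{n+m})\big).$$

### 3.4 The simulation

**Lemma 4.** *The allowed moves from $\mathcal C(p,n,m)$ correspond one to one to the transitions $\tau$ leaving $p$. After the move corresponding to $\tau$, the run is forced for finitely many moves, until it reaches*

- *$\mathcal C(p',n+\Delta_1,m+\Delta_2)$, if $\tau$ applies to the counters $(n-4,m-4)$;*
- *a configuration with no allowed move, otherwise.*

*Every matrix $g$ met along the way satisfies, with an absolute constant $C_0$,*
$$g(0)=U(c),\quad c\in\{0,\tfrac14,1,\tfrac32,4\},\qquad \|g(t)-U(c)\|\le C_0t\quad(0<t\le1).\tag{6}$$

*Proof.* Initially $c=0$. By (4), the two sides must enter the scripts of the same transition $\tau$. Put
$$r=n+m-d_1,\qquad s=m-d_2 .$$
Then $s\ge2$ and $r-s\ge3>d_3$. Write $\langle j\rangle=t^j$ for $j>0$ and $\langle j\rangle=0$ for $j\le0$.

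We claim that, as long as the run continues, the matrix after $j$ moves is given by the following table, where $i=j-n-m$. The last two columns contain all digits that can be available for the next move, and $\tau'$ ranges over all transitions.

| range | $g$ | left digits | right digits |
|---|---|---|---|
| $1\le j\le n$ | $L(\langle j-d_1\rangle)\,U(t^{n-j}+\beta t^{n+m-j})$ | $0,\ 2$ | $0,\ -1$ |
| $n<j\le n+m$ | $L(t^{j-d_1})\,U(\beta t^{n+m-j})\,L(\langle j-n-d_2\rangle)$ | $0,\ 2$ | $0,\ \frac12$ |
| $1\le i\le s$ | $U(4t^{r-i})\,L(\beta t^i)\,U(t^{s-i}/4)$ | $0,\ 4$ | $0,\ -\frac14$ |
| $s<i\le r$ | $U(4t^{r-i})\,L(\beta t^i+\langle i-s-d_3\rangle)$ | $0,\ 4$ | $0,\ 1/\tau'$ |
| $r<i<r+d_4$ | $L(\beta t^i+t^{i-s-d_3})$ | $0$ | $0,\ 1/\tau'$ |

For $j=1$ this follows from (1) and (2). We proceed by induction.

Throughout the table $g(0)=U(c)$. We have $c=0$ except at the last index of each of the first four rows, where $c=1,\frac32,\frac14,4$ respectively. When $c=0$, the only listed pair of digits satisfying (4) is $(0,0)$. At the four exceptional indices, the only such pairs are
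$$(0,-1),\qquad(2,\tfrac12),\qquad(0,-\tfrac14),\qquad(4,0).$$
So at most one move is allowed at each step.

A move with digits $(0,0)$ has labels $(I,I)$, with three exceptions. The label $L(1)$ is read on the left at move $j=d_1+1$, and on the right at moves $j=n+d_2+1$ and $i=s+d_3+1$. These create the three terms $\langle\cdot\rangle$, and (1) gives the evolution within each row.

The four exceptional moves have labels $(I,U(-1))$, $(J,J')$, $(I,U(-\frac14))$ and $(U(-4),I)$. The second is computed by (3) with $x=t^r$ and $y=t^s$. Each of the others removes a constant term. In each case, conjugation by $D$ then gives the formula of the next row. This proves the claim, and (6) follows by inspection.

The forced moves require the right side to read exactly $n-1$ edges in $\mathsf{test}_1$ and exactly $m-d_2-1$ edges in $\mathsf{test}_2$. This is possible precisely when $\tau$ applies to $(n-4,m-4)$. Otherwise the right side at some point lacks the required digit, and no move is allowed.

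If both tests succeed, all the other required edges are present. At $i=r+d_4$ the vertices are $(p',o)$, and the formula of the last row gives $L(t^{n'}+\beta t^{n'+m'})$ with
$$n'=r+d_4-s-d_3=n+\Delta_1,\qquad m'=s+d_3=m+\Delta_2,$$
by (5). $\square$

Let $g_k$ be the matrix of the initial configuration $\mathcal C(p_0,4+2^k,4)$.

**Corollary 5.** *If $k\in\mathsf H$, the runs from $(p_0,o,g_k)$ have bounded length. If $k\notin\mathsf H$, there is an infinite run whose left labels contain arbitrarily long strings of $I$ immediately followed by $J$.*

*Proof.* The machine is deterministic, so by Lemma 4 every run follows its computation, except possibly for one last attempt that fails. For the second statement, the first loop of a left script is used $n+m-d_1-1$ times, and $n+m$ is unbounded. $\square$

## 4. The asymptotic behavior of arbitrary products

We now give $t$ a small positive value and remove the constraints imposed by the graphs.

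### 4.1 The switching system

Number the vertices of the two graphs by distinct positive integers. For a vertex $v$, let
$$X_v=U(v/t)\,T(z_v)^{-1},\qquad z_v=\begin{cases}10&\text{if $v$ is a left vertex,}\\-10&\text{if $v$ is a right vertex.}\end{cases}$$
The set $\mathcal M_k$ consists of the matrices
$$\begin{aligned}
&X_{p'}\,D^{-1}M\,X_p^{-1}&&\text{for each left edge }p\to p'\text{ with label }M,\\
&X_q\,M'D\,X_{q'}^{-1}&&\text{for each right edge }q\to q'\text{ with label }M',\\
&G_k=X_{p_0}\,g_k(t)\,X_o^{-1}.
\end{aligned}\tag{7}$$
Only $G_k$ depends on $k$. We take $t$ to be a negative power of $4$, so that $\mathcal M_k\subset SL_2(\mathbb Z[1/2])$.

### 4.2 Matrices close to rank one

For $\xi,\eta\in\mathbb P^1$, let $\Pi_{\xi,\eta}$ be a matrix of norm one with image $\xi$ and kernel $\eta$. It is unique up to sign.

**Definition 3.** A matrix $F\in SL_2(\mathbb R)$ has *type $(\xi,\eta)$ within $\varepsilon$* if $\|F/\rho-\Pi_{\xi,\eta}\|<\varepsilon$ for some real $\rho\ne0$.

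The next lemma is a standard ping-pong estimate. What matters here is that $\varepsilon$ does not depend on the number of factors.

**Lemma 6.** *Let $Z\subset\mathbb P^1$ be finite and let $\varepsilon'>0$. There is $\varepsilon>0$ with the following property. Suppose that $F_1,\dots,F_\nu$ have types $(\xi_j,\eta_j)\in Z^2$ within $\varepsilon$, and that $\eta_j\neq\xi_{j+1}$ for $j<\nu$. Then $F=F_1\cdots F_\nu$ has type $(\xi_1,\eta_\nu)$ within $\varepsilon'$, and*
$$\|F\|\ge\prod_{j}\|F_j\|^{1/2},\qquad \|F_j\|^{1/2}\ge2 .$$

*Proof.* Let $d$ be the sine of the angle between two lines, which is a metric on $\mathbb P^1$. For a unit vector $x$ we have $|\Pi_{\xi,\eta}x|=d(x,\eta)$. Choose $0<\theta\le1$ below all distances between distinct points of $Z$.

The two singular values of $F_j/\rho_j$ are within $\varepsilon$ of $1$ and $0$, so $\|F_j\|^2\ge(1-\varepsilon)/\varepsilon$. Take $\varepsilon\le\theta^2/8$ so small that this forces $\|F_j\|\ge9/\theta^2$.

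If $|x|=1$ and $d(x,\eta_j)\ge\theta/2$, then
$$|F_jx|\ge\frac{\theta/2-\varepsilon}{1+\varepsilon}\|F_j\|\ge\frac\theta3\|F_j\|\ge\|F_j\|^{1/2},\qquad d(F_jx,\xi_j)\le\frac{\varepsilon}{\theta/2-\varepsilon}\le\frac\theta2 .$$
For $j>1$ it follows that $d(F_jx,\eta_{j-1})\ge\theta/2$, so the estimate can be iterated. Thus $F$ expands every $x$ with $d(x,\eta_\nu)\ge\theta/2$ by at least $\prod_j\|F_j\|^{1/2}\ge3/\theta$, and maps it within $\theta/2$ of $\xi_1$.

In particular, the most contracted direction of $F$ is within $\theta/2$ of $\eta_\nu$. The orthogonal direction is then mapped within $\theta/2$ of $\xi_1$. By the singular value decomposition, $F/\|F\|$ is within $O(\theta)$ of $\pm\Pi_{\xi_1,\eta_\nu}$, with an absolute constant. It suffices to choose $\theta$ small in terms of $\varepsilon'$. $\square$

### 4.3 Halting computations

**Proposition 7.** *Let $\varepsilon'>0$. For all sufficiently small $t$, the following hold for every $k$.*

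1. *Every nonempty product of elements of $\mathcal M_k$ has type $(\infty,\infty)$ within $\varepsilon'$.*
2. *If $k\in\mathsf H$, there is $\lambda_k>1$ such that every product of length $\ell$ has norm at least $\lambda_k^\ell$.*

*Proof.* Expand a product of length $\ell\ge1$ using (7). A term $X_v^{-1}X_w$ appears between any two consecutive letters. Delete it if $v=w$. Call the remaining such terms, together with the initial $X_v$ and the final $X_w^{-1}$, *separators*.

Two consecutive separators enclose a nonempty *block* of letters whose vertices match. Only $G_k$ connects the two graphs, and it does so in one direction. So a block consists of left factors $D^{-1}M$ only, or of right factors $M'D$ only, or it has the form
$$(D^{-1}M_i)\cdots(D^{-1}M_1)\ g_k\ (M'_1D)\cdots(M'_jD),\qquad i,j\ge0,$$
where the labels follow paths from $p_0$ and from $o$.

In a block of the last kind, merge the central matrix with its two neighbors as long as they form an allowed move. At the end, the central matrix $g$ belongs to a reachable configuration and satisfies (6). If a left factor and a right factor both remain, the digits of those adjacent to $g$ satisfy
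$$a\ne b+c.\tag{8}$$

As $t\to0$, the factors have the following types within $o(1)$:

| factor | $D^{-1}M$ | $M'D$ | $X_v$ | $X_v^{-1}X_w$ | $X_v^{-1}$ |
|---|---|---|---|---|---|
| type | $(\infty,a)$ | $(b,\infty)$ | $(\infty,z_v)$ | $(z_v,z_w)$ | $(z_v,\infty)$ |

The fourth entry uses $X_v^{-1}X_w=T(z_v)\,U((w-v)/t)\,T(z_w)^{-1}$ and $v\neq w$.

Absorb each central matrix $g$ into the factor on its right. That factor has a type $(\xi,\eta)$ with $\xi=b$ or $\xi=-10$, and its type becomes $(\xi+c,\eta)$. By (6), the error is still $o(1)$, uniformly in $k$ and in $g$. All directions that occur lie in a fixed finite set.

We check that $\eta\ne\xi$ whenever a factor with kernel direction $\eta$ is followed by a factor with image direction $\xi$. Recall that $a\in[0,4]$, $b\in[-1,1]$ and $c\in[0,4]$.

- Where no central matrix was absorbed, the two factors meet at a vertex and are not both separators. At a left vertex, $(\eta,\xi)$ is $(10,\infty)$, $(a,\infty)$ or $(a,10)$. At a right vertex, it is $(-10,b)$, $(\infty,b)$ or $(\infty,-10)$.
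- Where a central matrix was absorbed, $\eta\in\{a,10\}$ and $\xi\in\{b+c,\,-10+c\}$. The only possible coincidence is $a=b+c$, which (8) excludes.

Lemma 6 therefore applies when $t$ is below a threshold independent of $k$ and of the product. The first and last separators give statement 1.

If $k\in\mathsf H$, let $\Theta$ bound the length of all runs, and let $\nu$ be the number of factors after the reduction. Each block has lost at most $2\Theta+1$ letters, and there are fewer blocks than separators. Hence $\ell\le(2\Theta+1)\nu$, and the norm of the product is at least $2^\nu\ge2^{\ell/(2\Theta+1)}$. $\square$

### 4.4 Endless computations

An infinite run gives bounded products of arbitrary length, which rules out uniform hyperbolicity. Ruling out non-strict positivity takes more. We show that the cones would need infinitely many boundary lines.

**Proposition 8.** *For all sufficiently small $t$ and every $k\notin\mathsf H$, the set $\mathcal M_k$ is not path-complete positive under arbitrary switching.*

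*Proof.* Consider the infinite run of Corollary 5. Let $p_j$ be its left vertices and $M_j$ its left labels. Let $\Lambda_j,R_j\in\mathcal M_k$ be the matrices of its $j$th left and right edges. By (6) and (7), the products
$$\Gamma_j=\Lambda_j\cdots\Lambda_1\,G_k\,R_1\cdots R_j$$
form a bounded subset of $SL_2(\mathbb R)$.

For small $t$, each map $y\mapsto M^{-1}(ty)$, with $M$ a left label, is a contraction of $[-5,5]$ into itself, because $M^{-1}(0)\in[0,4]$. So there is a unique sequence $y_j\in[-5,5]$ with
$$y_{j-1}=M_j^{-1}(t\,y_j).$$
Set $\zeta_j=X_{p_j}(y_j)$.

If $M_{j+1}=J$, then $y_j\ne0$, since $J^{-1}(z)=2/(1-z/2)$. If the preceding $\ell$ labels are $I$, the sequence also takes the values $ty_j,\dots,t^\ell y_j$. As $\ell$ can be arbitrarily large and there are finitely many vertices, the set $\{\zeta_j\}$ is infinite.

Now suppose that there is a path-complete automaton with cones as in Definition 1. By König's lemma, it has a bi-infinite path labeled
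$$\dots,R_2,R_1,G_k,\Lambda_1,\Lambda_2,\dots$$
Let $K_j\subset\mathbb P^1$ be the arc of the cone reached after $\Lambda_j$. Fix $j\geq1$ and put $\Psi_i=\Lambda_i\cdots\Lambda_{j+1}$ for $i>j$.

The arc $\Psi_iK_j$ is contained in $K_i$, and it contains the image under $\Gamma_i$ of the arc of one of the cones. Since there are finitely many cones and $(\Gamma_i)$ is bounded, both $\Psi_iK_j$ and its complement have length bounded below independently of $i$.

On the other hand, $\Psi_i^{-1}$ maps the arc $X_{p_i}([-5,5])$, whose length is bounded below, onto an arc that shrinks to $\zeta_j$. Hence $\|\Psi_i^{-1}\|\to\infty$. By the singular value decomposition, $\Psi_i^{-1}$ then maps the complement of an arc of length $o(1)$ into an arc $I_i$ of length $o(1)$.

For large $i$, the arc $I_i$ must therefore meet each of the three sets
$$\Psi_i^{-1}X_{p_i}([-5,5]),\qquad K_j,\qquad \mathbb P^1\setminus K_j .$$
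Letting $i\to\infty$ shows that $\zeta_j$ is an endpoint of $K_j$. This holds for every $j\ge 1$, whereas finitely many arcs have finitely many endpoints. $\square$

## 5. No algorithm decides positivity

### 5.1 Arbitrary switching

**Theorem 9.** *There are matrices $A_1,\dots,A_{N-1}\in SL_2(\mathbb Z[1/2])$ with no common invariant line, and a computable sequence $G_k\in SL_2(\mathbb Z[1/2])$, such that the following are equivalent for the system $\{A_1,\dots,A_{N-1},G_k\}$ under arbitrary switching:*

1. *$k$ belongs to the halting set;*
2. *the system is uniformly hyperbolic;*
3. *the system is strictly path-complete positive;*
4. *the system is path-complete positive.*

*In particular, each of the last three properties is undecidable for $N$-tuples in $SL_2(\mathbb Q)$.*

*Proof.* Take $\mathcal M_k$, with $t$ fixed and small enough for Propositions 7 and 8. Then $1\Rightarrow2$ is Proposition 7, $2\Rightarrow3$ is Corollary 2, $3\Rightarrow4$ is immediate, and $4\Rightarrow1$ is Proposition 8.

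A loop at a vertex $v$ gives the matrix $X_vD^{\pm1}X_v^{-1}$, whose invariant lines are $v/t$ and $v/t+1/z_v$. Two different loops therefore have no common invariant line. $\square$

By Proposition 3, both forms of planar path-complete positivity are recursively enumerable. They are thus exactly as hard as the halting problem. The same proposition has a consequence for the size of certificates.

**Corollary 10.** *There is no computable function $f:\mathbb N\to\mathbb N$ such that every strictly path-complete positive system $\mathcal M_k$ has a certificate, strict or not, with at most $f(k)$ cones.*

*Proof.* Such a function and Proposition 3 would decide $\mathsf H$. $\square$

Forni et al. (2017) also ask for a projective counterpart of the joint spectral radius. A natural candidate is $\lim_\ell\max_F(s_2(F)/s_1(F))^{1/\ell}$, where $F$ ranges over the products of length $\ell$ and $s_1\ge s_2$ are the singular values. In $SL_2(\mathbb R)$ we have $s_2/s_1=\|F\|^{-2}$. By Theorem 9, it is undecidable whether this radius is less than one.

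### 5.2 Constrained switching with two matrices

The input can also be placed entirely in the switching rule.

**Theorem 11.** *Let*
$$A_0=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad A_1=\begin{bmatrix}1/2&-1\\1&0\end{bmatrix}.$$
*Given a strongly connected automaton over $\{0,1\}$, it is undecidable whether the system $x^+=A_\sigma x$ constrained by its language is path-complete positive. The same holds for strict path-complete positivity.*

*Proof.* We first show that $A_0=T(0)$ and $A_1=T(\frac12)$ generate $SL_2(\mathbb Z[1/2])$ as a semigroup. Since $T(0)^4=I$ and $T(x)=U(x)T(0)$, the semigroup contains $U(\frac12)$ and $T(1)$. Since $T(1)^6=I$, it contains $U(-1)$ and hence $U(-\frac12)$, so it is a group. By (2) it contains $L(\frac12)$, and therefore
$$U(\tfrac12)L(2)U(\tfrac12)T(0)=\operatorname{diag}(\tfrac12,2).$$
Conjugating by powers of this matrix and taking powers gives all $U(x)$ and $L(x)$ with $x\in\mathbb Z[1/2]$. These generate $SL_2(\mathbb Z[1/2])$ by the Euclidean algorithm.

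We can thus compute, for each matrix of $\mathcal M_k$, a nonempty switching word whose product is that matrix. Let the constraint automaton have one central state and one cycle through it for each of these words.

Suppose that the constrained system is path-complete positive. Reading each word as a single letter gives an automaton, with the same states and cones, that certifies $\mathcal M_k$ under arbitrary switching. So $k\in\mathsf H$.

Conversely, let $k\in\mathsf H$ and take a strict certificate for $\mathcal M_k$. Consider a transition $A(\mathcal K\setminus\{0\})\subset\operatorname{int}\mathcal K'$, where the word of $A$ has length $\ell$. Choose cones
$$\mathcal K=\mathcal K^{0},\ \mathcal K^{1},\ \dots,\ \mathcal K^{\ell}=A^{-1}\mathcal K',$$
each contained, apart from the origin, in the interior of the next. Replace the transition by a path that spells the word. At the $j$th state of this path, place the image of $\mathcal K^j$ under the product of the first $j$ letters. The result is a strict certificate for the constrained system. $\square$

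## 6. The spectrum of periodic Anderson models

Let $v:\mathbb Z\to\mathbb Q$ have period six and let $S\subset\mathbb Q$ be finite. Consider on $\ell^2(\mathbb Z)$ the operator
$$(H_\omega\psi)(n)=-\psi(n+1)-\psi(n-1)+\big(v(n)+\omega_n\big)\psi(n),$$
where the $\omega_n$ are independent and uniform on $S$. Its transfer matrices at energy zero are $T(v(n)+\omega_n)$.

We use Johnson's theorem (Johnson, 1986; see Zhang, 2020, for the discrete case). It concerns potentials obtained by sampling a continuous function along an orbit of a homeomorphism of a compact metric space. If the orbit is dense, a real energy lies outside the spectrum exactly when the products of transfer matrices grow exponentially, uniformly over the space.

We apply it to $S^{\mathbb Z}\times\mathbb Z/6\mathbb Z$, where the orbit of $(\omega,0)$ is almost surely dense. The spectrum is then almost surely a fixed set. Since $T(x)T(y)=-U(x)L(y)$, zero lies outside this set if and only if
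$$\mathcal W=\big\{U(x_1)L(x_2)U(x_3)\cdot L(x_4)U(x_5)L(x_6)\ :\ x_j\in v(-j)+S\big\}\tag{9}$$
is uniformly hyperbolic.

It is easy to make $\mathcal W$ contain prescribed matrices. The difficulty is that the six entries are chosen independently, so $\mathcal W$ also contains all mixtures of their factorizations. We arrange that these mixtures cause no cancellation.

**Theorem 12.** *There is an integer $N'$ such that no algorithm decides, given $v:\mathbb Z\to\mathbb Q$ of period six and $S\subset\mathbb Q$ with at most $N'$ elements, whether zero belongs to the almost sure spectrum of $H_\omega$.*

*Proof.* Let $\varepsilon<1/2$ be a positive rational for which Lemma 6 holds with $Z=\{0,1,\infty\}$ and $\varepsilon'=1$. We write $F^{\xi,\eta}$ for any matrix of type $(\xi,\eta)$ within $\varepsilon$.

Let $A_1,\dots,A_N$ now denote the elements of $T(1)\mathcal M_kT(1)^{-1}$. Since $T(1)$ maps $\infty$ to $1$, Proposition 7 lets us fix $t$ so that, for all $k$, every nonempty product of the $A_i$ has type $(1,1)$ within $\varepsilon$. The entries of $\Pi_{1,1}$ are $\pm\frac12$, so no $A_i$ has a zero entry.

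*Step 1: two triangular factors.* Write $E(x)=\operatorname{diag}(x,1/x)$ and $A_i=U(u_i)E(e_i)L(l_i)$. For a large integer $\kappa$, put
$$B_i^\circ=U(u_i)E(\kappa^i),\qquad C_i^\circ=E(e_i\kappa^{-i})L(l_i).$$
Then $B_i^\circ C_i^\circ=A_i$, and
$$B_i^\circ C_j^\circ=U(u_i)E(e_j\kappa^{i-j})L(l_j),\qquad A_i^{-1}B_i^\circ C_j^\circ A_j^{-1}=L(-l_i)E(\kappa^{i-j}/e_i)U(-u_j).$$
The matrices $U(x)$ fix $\infty$ and the matrices $L(x)$ fix $0$. Hence, for large $\kappa$,
$$B_i^\circ C_j^\circ=F^{\infty,0}\quad(i>j),\qquad B_i^\circ C_j^\circ=A_iF^{0,\infty}A_j\quad(i<j).\tag{10}$$
Fix such a $\kappa$, large enough that the numbers $\alpha_i=\kappa^i$ are distinct and different from $1$, and that the same is true of the numbers $\alpha_i'=\kappa^i/e_i$.

*Step 2: six elementary factors.* For a small rational $h>0$, put
$$B_i=B_i^\circ\,L(h\alpha_i)\,U(-h/\alpha_i'),\qquad C_i=B_i^{-1}A_i .$$
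These tend to $B_i^\circ$ and $C_i^\circ$ as $h\to0$, so they satisfy (10) for small $h$. Moreover $(B_i)_{21}=-h$ and $(C_i)_{12}=h$. From
$$U(a)L(b)U(c)=\begin{bmatrix}1-ab&a+c-abc\\-b&1-bc\end{bmatrix}\tag{11}$$
we obtain rationals $a_i,c_i$ with
$$B_i=U(a_i)L(h)U(c_i),\qquad ha_i\to1-\alpha_i,\qquad hc_i\to1-1/\alpha_i .$$
Conjugation by $T(0)$ exchanges $U$ with $L$ and $0$ with $\infty$. In the same way, therefore, $C_i=L(a_i')U(h)L(c_i')$, with the same limits for $\alpha_i'$ in place of $\alpha_i$.

Let $S_1,\dots,S_6$ be the sets $\{a_i\}_i,\ \{h\},\ \{c_i\}_i,\ \{a_i'\}_i,\ \{h\},\ \{c_i'\}_i$. Define
$$\Omega=h^{-2}+\max\Big\{|x|:x\in\bigcup_jS_j\Big\},\qquad S=\bigcup_{j=1}^6(S_j+j\Omega),\qquad v(-j)=-j\Omega\quad(1\le j\le6).$$
Then $|S|\le N':=4N+2$. The set $v(-j)+S$ contains $S_j$, and its other elements are *large*, meaning of modulus at least $h^{-2}$. In particular, $\mathcal W$ contains every $A_i$.

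*Step 3: mixtures.* Consider the first half $U(a)L(b)U(c)$ of a product in (9). We claim that it has type $(\infty,\infty)$ within $O(h)$, unless $(a,b,c)=(a_i,h,c_i)$ for some $i$.

In all cases $1/a$ and $1/c$ are $O(h)$. Put $\mu=1/a+1/c-b$. We first show that $|\mu|/h$ is bounded below as $h\to0$. This is clear if $b$ is large. If $b=h$, then
$$\frac\mu h=\frac1{ha}-\Big(1-\frac1{hc}\Big).$$
The first term tends to $1/(1-\alpha_i)$ if $a=a_i$, and to $0$ if $a$ is large. The term in parentheses tends to $1/(1-\alpha_j)$ if $c=c_j$, and to $1$ if $c$ is large. The two limits agree only in the excluded case.

It follows that $1/a$, $1/c$ and $b$ are all $O(|\mu|)$. The upper right entry of (11) is $ac\mu$. The other entries, divided by it, are
$$\frac{1/a-b}{c\mu},\qquad\frac{-b}{ac\mu},\qquad\frac{1/c-b}{a\mu},$$
and all three are $O(h)$. This proves the claim. Symmetrically, the second half of a product in (9) either is some $C_j$ or has type $(0,0)$ within $O(h)$.

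Write $R$ and $R'$ for first and second halves of these degenerate types. We have $RC_j=(RB_j^{-1})A_j$ and $B_iR'=A_i(C_i^{-1}R')$. Also, $B_j^\circ$ fixes $\infty$, $C_i^\circ$ fixes $0$, and $RR'$ has type $(\infty,0)$ within $O(h)$. Together with (10), this shows that for small $h$ every element of $\mathcal W$ has one of the forms
$$A_i,\qquad F^{\infty,0},\qquad F^{\infty,\infty}A_j,\qquad A_iF^{0,0},\qquad A_iF^{0,\infty}A_j .\tag{12}$$
For given $\kappa$ and $h$, this conclusion is a first-order condition on a finite set of rational matrices. Suitable $\kappa$ and $h$ can therefore be found by search, and $v$ and $S$ are computable from $k$.

*Step 4: growth.* If $k\notin\mathsf H$, then $\mathcal W$ is not uniformly hyperbolic, because it contains the $A_i$.

Let $k\in\mathsf H$. Expand a product of $\ell$ elements of $\mathcal W$ according to (12), and group each maximal string of matrices $A_i$ into one factor of type $(1,1)$. When two factors $F$ are adjacent, the first has kernel direction $0$ and the second has image direction $\infty$. Every other adjacency compares the direction $1$ with $0$ or $\infty$. So Lemma 6 applies.

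Each factor $F$ contributes at least $2$ to the lower bound of that lemma. By Proposition 7, a string of length $j$ has norm at least $C\lambda_k^j$ for some $C>0$. Its norm is also at least $4$, so it is at least $\lambda^{2j}$ for some $\lambda\in(1,2]$ independent of the string. The whole product thus has norm at least $\lambda^\ell$, and $\mathcal W$ is uniformly hyperbolic.

Hence zero belongs to the almost sure spectrum if and only if $k\notin\mathsf H$. $\square$

## 7. Conclusions and further directions

For rational planar systems, path-complete positivity is decidable with any prescribed number of cones and undecidable when that number is free. Strict contraction, invertibility and the absence of a common invariant subspace do not remove the obstruction. Any general procedure that always terminates must therefore be conservative or use further information, such as a bound on the size of the automaton.

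Three questions remain open here. The first is the least number of matrices for which Theorem 9 holds. Uniformly hyperbolic pairs are completely described by Avila et al. (2010), who also show that components of the hyperbolic locus can accumulate for triples. The second is whether Theorem 12 holds for periods three to five, or for two-valued distributions when the period is part of the input. The third is to identify natural classes of systems for which the number of cones has a computable bound.
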